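# Positive Filter Thresholding for Sparse Recovery without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider locating point sources from noisy Fourier measurements on a uniform array of any dimension. The sources may be arbitrarily close, and their complex amplitudes arbitrarily unequal. We give a polynomial-time thresholding algorithm that uses neither the number of sources nor the noise level $\sigma$. At every noise level, each reported point lies within $O(m/N)$ of a source, where $N$ is the side of the array and $m$ bounds the size of the clusters. A group $T$ of sources is missed only if the other sources can imitate it, away from the border of the array, with squared error $O(|T|\sigma^2\log N)$. Neither the linear dependence on $m$ nor this detection level can be improved. The main tool is a Bézout identity with uniform bounds for filters with nonnegative weights.

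## 1 Introduction

This section presents the problem, the algorithm and its guarantees, and then compares them with earlier work.

### 1.1 Sparse Recovery with Clustered Columns

Le and Novikov [LN21] introduced Thresholding Greedy Pursuit (TGP) to find the support of an $M$-sparse vector from $\mathbf b=\mathcal A\mathbf x+\mathbf e$. TGP needs neither $M$ nor the noise level. It returns nothing on pure noise, makes no false discoveries at any noise level, and finds the whole support when the noise is moderate. The last two guarantees require mutual coherence at most $1/(4M)$. Their paper closes by asking how to rule out false negatives when the columns form nearly collinear clusters.

We answer this question for the basic imaging model in which such clusters occur. The sensors form the array $\{0,\dots,N-1\}^d$, and

$$
\mathbf b=\sum_{\omega\in S}x_\omega \mathbf a_\omega+\mathbf e,\qquad (\mathbf a_\omega)_t=N^{-d/2}e^{i\omega\cdot t}. \tag{1}
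$$

Here $S$ is an unknown set of $M$ points of $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and $x_\omega\in\mathbb C$. This covers every grid of candidate positions, however fine. As in [LN21], the direction $\mathbf e/\|\mathbf e\|_2$ is uniform on the unit sphere, and the level $\sigma=N^{-d/2}\|\mathbf e\|_2$ is arbitrary and unknown.

Two effects make the problem difficult. The sidelobes of a strong source can exceed a weak source by any factor. Also, close sources with large cancelling amplitudes can produce data resembling none of their columns, or resembling a column elsewhere. Individual sources may therefore be unidentifiable, and the guarantees have to concern groups of sources and their neighborhoods.

The rest of Section 1 states the results. Section 2 explains the ideas and compares the algorithm with TGP. Section 3 contains the proofs and a discussion.

### 1.2 Notations

On $\mathbb T^d$, $|\omega|$ is the wrap-around sup-norm. A set is $\Delta$-separated if its distinct points are at distance at least $\Delta$. We put $\operatorname{dist}(\theta,\emptyset)=\infty$. The spectrum of a trigonometric polynomial $\ell(\omega)=\sum_t\ell_te^{i\omega\cdot t}$ is $\{t:\ell_t\ne0\}$. Its $L^p$ norms use normalized Haar measure.

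Fix $\kappa>0$ and $0<\varepsilon\le1/8$. Positive constants $c,C$ depend only on $d,\kappa,\varepsilon$, and $N$ is large in terms of these. Set

$$
q=6d\,2^d,\qquad n=\Big\lfloor\frac{\varepsilon N}{2q+4}\Big\rfloor,\qquad B=\{-n,\dots,n\}^d,\qquad J_r=\{r,\dots,N-1-r\}^d .
$$

The *inner array* $J=J_{(2q+4)n}$ omits at most $\varepsilon N$ layers of sensors at each face. We write $\|\cdot\|_J$ for the $l_2$-norm on $J$.

For $T\subset S$, let $\mathbf b_T=\sum_{\omega\in T}x_\omega\mathbf a_\omega$. The *visibility* of $T$ measures how well the other sources can imitate it:

$$
\operatorname{vis}(T)=\min\big\{\|\mathbf b_T-\mathbf g\|_J:\ \mathbf g\in\operatorname{span}(\mathbf a_\omega:\omega\in S\setminus T)\big\}.
$$

For an integer $1\le m\le n/2$, put

$$
\rho_m=\frac{4\pi m}{n},\qquad \Delta_m=\frac{4c_dm}{n},\qquad c_d=64\sqrt d+2^d\pi .
$$

Both lengths are of order $m/N$. A set is *$m$-regular* if it is a union of $m$ sets, possibly empty, each of which is $\Delta_m$-separated. This is a form of Rayleigh regularity [Don92, MC16]. Every set of at most $m$ points is $m$-regular, and so is every subset of an $m$-regular set.

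A *filter* is a vector $p\in\mathbb C^B$ with $\sum_sp_s=1$. It is *positive* if all $p_s\ge0$, or equivalently if $\|p\|_1=1$. When steered to $\theta\in\mathbb T^d$, it acts by

$$
(F_{\theta,p}\mathbf b)_t=\sum_{s\in B}p_se^{-i\theta\cdot s}b_{t+s},\qquad t\in J_n .
$$

It multiplies $\mathbf a_\omega$ by its *symbol* $P(\omega)=\sum_sp_se^{i(\omega-\theta)\cdot s}$. We measure its output by

$$
\|\mathbf g\|_*=N^{-d/2}\max_{\xi\in(\frac{\pi}{2N}\mathbb Z)^d}\Big|\sum_{t\in J_n}g_te^{-i\xi\cdot t}\Big| .
$$

Finally, let $\nu=\lceil N/2\rceil$, $D=\nu^d$ and $M_0=\lfloor D/16\rfloor$. Let $H(\mathbf b)=(b_{s+t})$ be the $D\times D$ Hankel matrix indexed by $s,t\in\{0,\dots,\nu-1\}^d$. Its Frobenius distance from the matrices of rank at most $k$ is denoted by $R_k(\mathbf b)$.

### 1.3 Positive Filter Thresholding Algorithm

Let $\Theta\subset\mathbb T^d$ be the uniform grid with $7dn$ points per axis.

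> **Positive Filter Thresholding (PFT)**
>
> **INPUT:** measurements $\mathbf b$, thresholding parameter $\tau$.
>
> **OUTPUT:** a set $\Omega\subset\Theta$.
>
> $\lambda\leftarrow\tau R_{M_0}(\mathbf b)/D$  **(Noise Floor)**
>
> For each $\theta\in\Theta$: $\;Z(\theta)\leftarrow\min\{\|F_{\theta,p}\mathbf b\|_*: p\text{ a positive filter}\}$  **(Filtered Proxy)**
>
> $\Omega\leftarrow\{\theta\in\Theta:Z(\theta)>\lambda\}$  **(Thresholding)**

The steps have the following purposes.

- **Noise Floor.** The signal changes the Hankel matrix by rank at most $M$. Discarding the top singular values therefore reveals the noise level, whatever the amplitudes are.
- **Filtered Proxy.** This convex program tries to erase the data with a weighted average that would leave a source at $\theta$ untouched.
- **Thresholding.** A point is reported when every such attempt fails.

### 1.4 Main Theorems

Take $\tau=2\sqrt{(2d+\kappa)\log(2N)}$. There is an event $\mathcal O$, depending only on the direction of the noise, with probability at least $1-2N^{-\kappa}$. **On $\mathcal O$, Theorems 1.1–1.5 hold simultaneously for all noise levels and all signals (1) with $M\le N^d/2^{d+4}$.**

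**Theorem 1.1 (No Phantom Signal).** *If $S=\emptyset$, then $\Omega=\emptyset$.*

**Theorem 1.2 (No False Discoveries).** *If $S$ is $m$-regular, then $\operatorname{dist}(\theta,S)<\rho_m$ for every $\theta\in\Omega$.*

Thus the radius is $O(M/N)$ for arbitrary sources and $O(1/N)$ for separated ones. The next theorem is the main result. It assumes nothing about the positions or amplitudes of the sources outside $T$.

**Theorem 1.3 (No False Negatives).** *Let $T\subset S$ be $m$-regular. If*

$$
\operatorname{vis}(T)^2>C\,|T|\,\sigma^2\log N ,
$$

*then $\operatorname{dist}(\theta,T)<\rho_m$ for some $\theta\in\Omega$.*

For example, let $S$ be $m$-regular and let $T$ consist of all sources at distance at least $\rho_m$ from $\Omega$. Deleting these sources and refitting the others changes the inner data by a squared error of at most $C\sigma^2\log N$ per deleted source.

When the clusters are apart from one another, each cluster's own energy suffices.

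**Theorem 1.4 (Exact Recovery of Clusters).** *Let $S=T_1\cup\dots\cup T_r$, where $|T_i|\le m\le n/2$ and $\operatorname{dist}(T_i,T_j)\ge\Delta_m$ for $i\ne j$. Then $\Omega$ is the disjoint union of the sets*

$$
\Omega_i=\{\theta\in\Omega:\operatorname{dist}(\theta,T_i)<\rho_m\}.
$$

*Moreover, $\Omega_i\neq\emptyset$ whenever $\|\mathbf b_{T_i}\|_J^2>C|T_i|\sigma^2\log N$.*

Strong sources can be located more finely. For $\Lambda\ge1$ and $\theta\in\mathbb T^d$, let $Z_\Lambda(\theta)$ be the minimum of $\|F_{\theta,p}\mathbf b\|_*$ over filters with $\|p\|_1\le\Lambda$. In particular, $Z_1=Z$.

**Theorem 1.5 (Super-Resolution).**

*(a) If $S$ is $m$-regular and $Z_\Lambda(\theta)>\Lambda\lambda$, then $\operatorname{dist}(\theta,S)<\rho_m\Lambda^{-1/m}$.*

*(b) If $\omega\in S$ and $\operatorname{vis}(\{\omega\})^2>C\Lambda^2\sigma^2\log N$, then $Z_\Lambda(\theta)>\Lambda\lambda$ whenever $|\theta-\omega|\le1/(2dn\Lambda)$.*

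The last theorem applies to every method, regardless of running time.

**Theorem 1.6 (Optimality).** *Let the noise be i.i.d. circular complex Gaussian with known variance $\sigma^2>0$.*

*(a) Let $\rho<\pi/2$. Suppose that, for each signal with at most $m$ sources, a method reports only points within $\rho$ of $S$ with probability at least $3/4$. Suppose also that it reports some point with probability at least $3/4$ on the signal $x\mathbf a_0$, where $x\ne0$. Then*

$$
\rho\ge\frac{m}{eN}\Big(\frac{\sigma}{3|x|}\Big)^{1/m}.
$$

*(b) Let $1\le M\le N^{1/4}$. Suppose that a method returns $\emptyset$ with probability at least $3/4$ on pure noise. Then it returns $\emptyset$ with probability at least $1/2$ on some signal with $M$ sources and $\operatorname{vis}(S)^2\ge cM\sigma^2\log N$.*

Part (b) matches the detection level in Theorem 1.3. At that level, part (a) forces $\rho\ge c(m/N)(\log N)^{-1/(2m)}$. So $\rho_m$ is optimal up to a constant once $m\ge\log\log N$. At larger amplitudes, part (a) matches Theorem 1.5 up to a constant in the radius and a factor $C\sqrt{\log N}$ in the amplitude.

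### 1.5 Overview of Related Algorithms and Our Contributions

Earlier guarantees for nearly collinear Fourier columns fall into four groups.

**Convex Relaxation.** Total variation minimization recovers separated sources [CF14]. With noise, one can bound the spurious mass [ADG15]. This remains possible at an unknown noise level, under a condition on the signal-to-noise ratio [BDS17]. Spurious sources are excluded in [LT20] when the true ones are separated and all lie well above the noise. Clusters are allowed in [MC16] for positive amplitudes. Recovery up to vicinities of the sources is studied in [MNPT20].

**Greedy Pursuits.** Band exclusion [FL12] adapts greedy algorithms to fine grids. Its guarantees need separated sources and a bounded ratio of amplitudes.

**Subspace Methods.** These resolve individual sources [Moi15], even inside clusters [LL21, BGY21]. The cluster results use the number of sources. They also need noise below a power of the smallest gap times the smallest amplitude.

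**Methods without a Gap.** Arbitrary sums of exponentials can be denoised [JN09, Ost24] and detected [JN15] by convex programming, but these results do not locate the sources. Sparse Fourier algorithms [CKPS16, CP19] locate heavy clusters from few samples; see also [CCSW26]. Their radius is a higher power of $M$, and they compare a cluster with the total energy of the noise.

To our knowledge, Theorems 1.2 and 1.3 give the first polynomial-time guarantee against both kinds of error at all noise levels, with no assumption on gaps, signs or dynamic range.

Several ingredients are borrowed. Minimizing a filter's output under a unit-gain constraint is Capon's idea [Cap69]. Fitting filters in a Fourier sup-norm comes from [JN09]. Convolving short positive filters is a classical device, closely related to the bounds on gaps between zeros in [KO02]. Products over separated subsets appear in [MC16]. Lemma 3.3 uses the antisymmetric correction familiar from Hörmander's work on generators [Hör67]. Our contribution is to show that positivity yields a Bézout identity with bounds independent of the filters, and that this identity excludes false negatives.

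## 2 Ideas of the Proofs and Performance of PFT

We first describe the mechanism informally, and then relate it to TGP.

### 2.1 An Outline of the Proofs

Take $d=1$, one source $\omega$, and a test point $\theta\ne\omega$. After multiplication by $e^{-i\theta t}$, the signal changes sign over a lag of $\pi/|\omega-\theta|$. Averaging across that lag cancels it, whatever its amplitude. Convolving $M$ such averages cancels $M$ sources. The resulting filter fits in $B$ when all sources are at distance at least $CM/N$ from $\theta$. Averaging cannot enlarge the noise, so $\theta$ is not reported.

The harder direction is to show that the minimization cannot erase a visible cluster. A cluster can imitate a damped wave $e^{izt}$ with complex $z$. An unrestricted filter could remove this wave by placing a zero at $z$, while keeping unit gain at $\theta$. A positive filter cannot, because its symbol has no zeros in a whole vertical strip around $\theta$.

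These strips cover the complex plane. We deduce that, for any choice of positive filters at the grid points,

$$
\sum_{\theta\in\Theta}P_\theta Q_\theta=1
$$

with bounded trigonometric polynomials $Q_\theta$ of degree $O(n)$. The inner data can thus be rebuilt stably from the filter outputs. If nothing near $T$ is reported, we use the minimizing filters near $T$ and filters that cancel $T$ elsewhere. The identity then shows that $T$ is not visible.

### 2.2 Comparison with TGP

TGP removes a detected source by projecting away all selected columns. Suppose $d=1$ and one source dominates the data. On a sufficiently fine grid, at least $N$ columns pass the first threshold. They span $\mathbb C^N$, so the residual vanishes and TGP stops. Every source that failed the first threshold is lost, however far it lies above the noise. PFT replaces this projection by a separate filter for each test point.

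PFT costs more than TGP. It computes one singular value decomposition and solves at most $N^d$ second-order cone programs, each with $O(N^d)$ variables and constraints. This cost does not depend on how finely the candidate positions are discretized. We report no numerical experiments.

## 3 Proofs of Main Results

We prove the theorems in order and finish with their limitations.

### 3.1 No Phantom Signal

Let $\mathcal O$ be the event

$$
\max_{s\in B}\|\mathbf e_{\cdot+s}\|_*\le\tau R_{2M_0}(\mathbf e)/D,\qquad R_0(\mathbf e)\le4D\sigma .
$$

**Lemma 3.1.** *We have $\mathbb P(\mathcal O)\ge1-2N^{-\kappa}$. On $\mathcal O$, for every signal with $M\le N^d/2^{d+4}$, every $\theta$ and every filter $p$,*

$$
\|F_{\theta,p}\mathbf e\|_*\le\|p\|_1\lambda,\qquad \lambda\le4\tau\sigma. \tag{2}
$$

*Proof.* The event is invariant under scaling, so we may take $\mathbf e$ standard complex Gaussian. The maximum in its definition involves at most $(2N)^{2d}$ complex Gaussians of variance at most one. It exceeds $\tau/2$ with probability at most $(2N)^{2d}e^{-\tau^2/4}=(2N)^{-\kappa}$.

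Write $H=H(\mathbf e)$. Then $\mathbb E\|H\|_F^2=D^2$, and Wick's formula gives

$$
\mathbb E\operatorname{tr}(HH^*)^2=\sum_{s,s',t,t'}(\delta_{ss'}+\delta_{tt'})=2D^3 .
$$

By Cauchy–Schwarz, the $2M_0$ largest squared singular values have expected sum at most $(2M_0\cdot2D^3)^{1/2}\le D^2/2$. Hence $\mathbb E R_{2M_0}^2\ge D^2/2$.

Each entry of $\mathbf e$ occurs at most $D$ times in $H$, so every $R_k$ is $\sqrt D$-Lipschitz. The Gaussian Poincaré inequality gives $\mathbb ER_{2M_0}\ge0.6D$. By Gaussian concentration, outside an event of probability $3e^{-cN^d}$,

$$
R_{2M_0}(\mathbf e)\ge D/2,\qquad R_0(\mathbf e)\le2D,\qquad \sigma\ge1/2 .
$$

This proves the probability bound.

Since $H(\mathbf b_S)$ has rank at most $M\le M_0$, we have $R_{2M_0}(\mathbf e)\le R_{M_0}(\mathbf b)\le R_0(\mathbf e)$. The triangle inequality now gives (2). ∎

If $S=\emptyset$, then (2) gives $Z(\theta)\le\lambda$ for all $\theta$. This proves Theorem 1.1. Sections 3.2–3.5 are deterministic, given (2).

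### 3.2 No False Discoveries

**Lemma 3.2.** *Let $T$ be $m$-regular, $\Lambda\ge1$, and $\operatorname{dist}(\theta,T)\ge\rho_m\Lambda^{-1/m}$. Then some filter steered to $\theta$ has $\|p\|_1\le\Lambda$ and a symbol vanishing on $T$.*

*Proof.* Translate so that $\theta=0$. Say that weights have width at most $w$ if they are supported in $[-w,w]^d$. Under convolution, widths add, symbols multiply, and $l_1$-norms are submultiplicative.

*Step 1: one point $\omega\ne0$.* Choose $j$ with $|\omega_j|=|\omega|$. Let $k\ge1$ be the least integer with $k|\omega|\ge\pi/2$. Then $k|\omega|\le\pi$, so $\cos k\omega_j\le0$. The function

$$
z\mapsto\frac{\cos kz_j-\cos k\omega_j}{1-\cos k\omega_j}
$$

vanishes at $\omega$. It is the symbol of a positive filter of width at most $\pi/|\omega|$.

*Step 2: a symmetric set.* Suppose $Y=-Y$, $0\notin Y$, and $Y\cup\{0\}$ is $\Delta/2$-separated. Let $r=\lceil32\sqrt d/\Delta\rceil$. The product Fejér weights $w_s\ge0$ have width $r-1$ and symbol

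$$
\Phi(z)=\prod_j\Big(\frac{\sin(rz_j/2)}{r\sin(z_j/2)}\Big)^2\le\prod_j\min\Big(1,\frac{\pi^2}{r^2z_j^2}\Big),\qquad |z_j|\le\pi .
$$

Fix $\omega\in Y\cup\{0\}$. Tile $\mathbb R^d$ by half-open cubes of side $\Delta/2$ centered on $(\Delta/2)\mathbb Z^d$. Each cube contains at most one of the differences $\omega-\omega'$, taken in $(-\pi,\pi]^d$. Using $\sum_{k\ge1}(k-\frac12)^{-2}=\pi^2/2$, we obtain

$$
\sum_{\omega'\in (Y\cup\{0\})\setminus\{\omega\}}\Phi(\omega-\omega')\le\Big(1+\frac{4\pi^4}{r^2\Delta^2}\Big)^d-1\le e^{\pi^4/256}-1<\frac12 .
$$

By a Neumann series, the system

$$
\sum_{\omega'\in Y}\Phi(\omega-\omega')\mu_{\omega'}=\Phi(\omega),\qquad\omega\in Y,
$$

has a unique solution, and $\|\mu\|_1<1$. Uniqueness makes $\mu$ real and even. So the weights $w_s(1-\sum_{\omega'}\mu_{\omega'}e^{-i\omega'\cdot s})$ are nonnegative and not all zero. After normalization they form a positive filter of width at most $32\sqrt d/\Delta$ whose symbol vanishes on $Y$.

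*Step 3: a separated set.* Let $X$ be $\Delta$-separated with $\operatorname{dist}(0,X)\ge\Delta$. Call $\omega,\omega'\in X$ partners if $|\omega+\omega'|<\Delta/2$. Each point has at most one partner.

A point that is its own partner lies within $\Delta/4$ of $\{0,\pi\}^d$. There are at most $2^d$ such points, and we apply Step 1 to each. Split the remaining points into two classes, neither containing a pair of partners. For each class $X'$, Step 2 applies to $X'\cup(-X')$. Convolution gives a positive filter of width at most $c_d/\Delta$ whose symbol vanishes on $X$.

*Step 4: conclusion.* Consider one of the $m$ separated sets that make up $T$. Step 3 with $\Delta=\Delta_m/2$ cancels its points with $|\omega|\ge\Delta_m/2$, using width at most $n/(2m)$. At most one point $\omega$ remains.

If $|\omega|\ge2\pi m/n$, Step 1 cancels it with width at most $n/(2m)$. Otherwise, choose $j$ with $|\omega_j|=|\omega|$, take $k=\lfloor n/(2m)\rfloor\ge n/(4m)$, and use the symbol

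$$
\frac{e^{ikz_j}-e^{ik\omega_j}}{1-e^{ik\omega_j}} .
$$

Since $k|\omega|<\pi$, its weights have $l_1$-norm

$$
\frac1{\sin(k|\omega|/2)}\le\frac{\pi}{k|\omega|}\le\frac{\rho_m}{|\omega|}\le\Lambda^{1/m}.
$$

Each of the $m$ sets is thus cancelled with width at most $n/m$ and norm at most $\Lambda^{1/m}$. Convolving these filters proves the lemma. ∎

*Proof of Theorem 1.2.* Suppose $\operatorname{dist}(\theta,S)\ge\rho_m$. Lemma 3.2 with $\Lambda=1$ gives a positive filter with $F_{\theta,p}\mathbf b=F_{\theta,p}\mathbf e$. By (2), $Z(\theta)\le\lambda$. ∎

### 3.3 No False Negatives

**Lemma 3.3 (Bézout identity).** *For each $\theta\in\Theta$, let $P_\theta$ be the symbol of an arbitrary positive filter steered to $\theta$. There are trigonometric polynomials $Q_\theta$ with spectrum in $[-qn,qn]^d$ such that*

$$
\sum_{\theta\in\Theta}P_\theta Q_\theta=1,\qquad \sum_{\theta\in\Theta}|Q_\theta|\le\Gamma\quad\text{on }\mathbb T^d,
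$$

*where $\Gamma$ depends only on $d$.*

*Proof.* Put $L=7dn$ and $h=2\pi/L$, and use the variable $\zeta=\omega/h\in\mathbb C^d$. The grid becomes $\mathbb Z^d$ modulo $L$. For $k\in\mathbb Z^d$, write

$$
P_k(\zeta)=\sum_{s\in B}p^k_s\,e^{ih(\zeta-k)\cdot s},\qquad y=\sum_j|\operatorname{Im}\zeta_j| .
$$

We have $|hs_j|<1/d$, so each exponential has modulus between $e^{-y}$ and $e^y$. If $|\operatorname{Re}\zeta_j-k_j|<1$ for all $j$, its argument lies in $(-1,1)$. Positivity and $\cos1>1/2$ give

$$
|P_k|\le e^{y}\ \text{ on }\mathbb C^d,\qquad \operatorname{Re}P_k\ge\tfrac12e^{-y}\ \text{ if }\max_j|\operatorname{Re}\zeta_j-k_j|<1. \tag{3}
$$

Let $P$ be the vector of the $L^d$ symbols. Call a holomorphic vector function $Q$ a *solution* if $P^{\mathsf T}Q=1$. For vectors and matrices, $\|\cdot\|_1$ denotes the sum of the moduli of the entries.

We prove the following claim by induction on $j=0,\dots,d$.

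*Claim.* For each $(k_{j+1},\dots,k_d)\in\mathbb Z^{d-j}$ there is a solution on

$$
\mathbb C^j\times\prod_{l>j}\{|\operatorname{Re}\zeta_l-k_l|<1\}
$$

with $\|Q\|_1\le\Gamma_je^{\alpha_jy}$. Here $\alpha_j=5\cdot2^j-4$, and $\Gamma_j$ depends only on $j$. The family is invariant under translating any $\zeta_l$ by $L$, provided $k_l$ is also translated when $l>j$.

For $j=0$, take the vector whose only nonzero entry is $1/P_k$, in position $k$ modulo $L$. By (3), the claim holds with $\Gamma_0=2$.

For the induction step, write $z=\zeta_{j+1}$ and $\alpha=\alpha_j$, and suppress the other variables and indices. We have solutions $Q^k$ on the strips $|\operatorname{Re}z-k|<1$, for $k\in\mathbb Z$. Put $k'=k+\frac12$. On $|\operatorname{Re}z-k'|<\frac12$, define the antisymmetric matrix

$$
W^k=Q^k(Q^{k+1})^{\mathsf T}-Q^{k+1}(Q^k)^{\mathsf T}.
$$

It satisfies

$$
W^kP=Q^k-Q^{k+1},\qquad \|W^k\|_1\le2\Gamma_j^2e^{2\alpha y}. \tag{4}
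$$

We split $W^k$ into two pieces that extend to half-planes. Let $\beta=2\alpha+2$ and $\delta=1/\beta\le1/4$. For $|\operatorname{Re}w-k'|\le\delta$,

$$
|\cos\beta(w-k')|\ge\cos(1)\cosh(\beta\operatorname{Im}w)\ge\tfrac14e^{\beta|\operatorname{Im}w|}.
$$

Integrating upward, define

$$
U^k_\mp(z)=\frac1{2\pi i}\int_{\operatorname{Re}w=k'\pm\delta}W^k(w)\,\frac{\cos\beta(z-k')}{\cos\beta(w-k')}\,\frac{\sin(w-z)}{(w-z)^2}\,dw .
$$

The integrand has norm at most

$$
8\Gamma_j^2\,e^{(2\alpha+3)y}\,e^{-|\operatorname{Im}w|}\,|w-z|^{-2},
$$

where $y$ is evaluated at $\zeta$. Therefore $U^k_-$ is holomorphic for $\operatorname{Re}z<k'+\delta$, and $U^k_+$ is holomorphic for $\operatorname{Re}z>k'-\delta$. Both are also holomorphic in the suppressed variables. They are antisymmetric and satisfy

$$
\|U^k_\mp\|_1\le\frac{3\Gamma_j^2e^{(2\alpha+3)y}}{|\operatorname{Re}z-(k'\pm\delta)|^2}. \tag{5}
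$$

For $|\operatorname{Re}z-k'|<\delta$, the only pole between the two lines is $w=z$, with residue $W^k(z)$. Hence $U^k_--U^k_+=W^k$ there.

Now set

$$
V^k=\sum_{l\ge k}U^l_-+\sum_{l<k}U^l_+ .
$$

By (5), the series converges locally uniformly for $|\operatorname{Re}z-k|<\frac12+\delta$. On the overlap of consecutive strips, $V^k-V^{k+1}=W^k$. So by (4) the functions $Q^k-V^kP$ agree on overlaps, and they define one function $Q$ that is entire in $z$. Antisymmetry gives $P^{\mathsf T}V^kP=0$, so $Q$ is a solution.

Applying (3) and (5) on the strips $|\operatorname{Re}z-k|\le\frac12$ gives

$$
\|Q\|_1\le\Big(\Gamma_j+6\Gamma_j^2\sum_{l\ge0}(l+\delta)^{-2}\Big)e^{(2\alpha+4)y}.
$$

We have $2\alpha_j+4=\alpha_{j+1}$, and the construction commutes with translations by $L$. This proves the claim.

For $j=d$ we obtain an entire periodic solution with $\|Q\|_1\le\Gamma_de^{\alpha_dy}$. Shifting the contour in $\zeta_l$ shows that the Fourier coefficient of $e^{ih\zeta\cdot t}$ vanishes when $h|t_l|>\alpha_d$. Since $\alpha_d/h\le qn$, the lemma holds with $\Gamma=\Gamma_d$. ∎

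For $T\subset S$ and a trigonometric polynomial $\ell$, define

$$
\mathcal L_T(\ell)=N^{-d/2}\sum_{\omega\in T}x_\omega\ell(\omega).
$$

This equals $\sum_t\ell_t(\mathbf b_T)_t$ when the spectrum of $\ell$ lies in the array.

Let $\ell$ have spectrum in $J_n$, let $P$ be the symbol of $F_{\theta,p}$, and put $\mathbf g=F_{\theta,p}\mathbf b_S$. Then

$$
\mathcal L_S(\ell P)=\sum_t\ell_tg_t=\int_{\mathbb T^d}\ell(\xi)\sum_{t\in J_n}g_te^{-i\xi\cdot t}\,d\xi .
$$

After centering, the last sum has frequencies of modulus at most $N/2$ in each variable. Every coordinate is within $\pi/(4N)$ of the grid defining $\|\cdot\|_*$. By Bernstein's inequality, passing to that grid loses at most a factor $2$ per variable. Consequently

$$
|\mathcal L_S(\ell P)|\le2^dN^{d/2}\,\|\ell\|_{L^1}\,\|F_{\theta,p}\mathbf b_S\|_* . \tag{6}
$$

The next lemma turns bounds of this kind into bounds on energy.

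**Lemma 3.4.** *Let $T\subset S$, and let $X\subset\mathbb T^d$ be finite. Suppose that*

$$
|\mathcal L_T(\ell)|\le\gamma N^{d/2}\|\ell\|_{L^1}
$$

*for every $\ell$ that has spectrum in $J_{(2q+2)n}$ and vanishes on $X$. Then some $\mathbf g\in\operatorname{span}(\mathbf a_\omega:\omega\in X)$ satisfies*

$$
\|\mathbf b_T-\mathbf g\|_J^2\le(N/n)^d\,|T|\,\gamma^2 .
$$

*Proof.* Let $u$ range over polynomials with spectrum in $J_{(2q+3)n}$ that vanish on $X$. Let $v$ range over polynomials with spectrum in $B$. Give both spaces the $L^2$ norm.

The bilinear form $\mathcal L_T(uv)$ has rank at most $|T|$. Its norm is at most $\gamma N^{d/2}$, because $\|uv\|_{L^1}\le\|u\|_{L^2}\|v\|_{L^2}$. Its squared Hilbert–Schmidt norm is therefore at most $|T|\gamma^2N^d$.

Compute that norm in the basis $v=e^{i\omega\cdot s}$, $s\in B$. By duality, the norm of $u\mapsto\mathcal L_T(ue^{i\omega\cdot s})$ is the distance from $\mathbf b_T$ to $\operatorname{span}(\mathbf a_\omega:\omega\in X)$ in $l_2(J_{(2q+3)n}+s)$. Each of these boxes contains $J$, and $|B|\ge n^d$. The conclusion follows. ∎

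*Proof of Theorem 1.3.* Call $\theta\in\Theta$ *near* if $\operatorname{dist}(\theta,T)<\rho_m$, and *far* otherwise. Suppose that $\Omega$ contains no near point.

At a near point, take the filter attaining $Z(\theta)\le\lambda$. By (2), it satisfies $\|F_{\theta,p}\mathbf b_S\|_*\le2\lambda$. At a far point, take a positive filter whose symbol vanishes on $T$, as provided by Lemma 3.2. Apply Lemma 3.3 to these filters.

Let $\ell$ have spectrum in $J_{(q+1)n}$ and vanish on $S\setminus T$. Then

$$
\mathcal L_T(\ell)=\mathcal L_S(\ell)=\sum_{\theta\in\Theta}\mathcal L_S(\ell Q_\theta P_\theta).
$$

The far terms are zero, since $\ell P_\theta$ vanishes on all of $S$. Each $\ell Q_\theta$ has spectrum in $J_n$, so (6) applies to the near terms. Using $\sum_\theta|Q_\theta|\le\Gamma$, we get

$$
|\mathcal L_T(\ell)|\le2^{d+1}\Gamma\lambda\,N^{d/2}\|\ell\|_{L^1}. \tag{7}
$$

Lemma 3.4 with $X=S\setminus T$, together with $\lambda\le4\tau\sigma$, gives $\operatorname{vis}(T)^2\le C|T|\sigma^2\log N$. This contradicts the hypothesis. ∎

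### 3.4 Exact Recovery of Clusters

*Proof of Theorem 1.4.* Number the points within each cluster, and group together points with the same number. This shows that $S$ is $m$-regular. Theorem 1.2 and $\Delta_m>2\rho_m$ give the disjoint decomposition of $\Omega$.

Suppose $\Omega_i=\emptyset$, and put $T=T_i$. Then (7) holds. We now apply Lemma 3.3 to a second family of filters. A grid point near $T$ is at distance at least $\rho_m$ from $S\setminus T$, so there we choose a positive filter cancelling $S\setminus T$. At far points we choose one cancelling $T$. Define

$$
\Pi=\sum_{\theta\text{ near}}P_\theta Q_\theta .
$$

Then $\Pi=0$ on $S\setminus T$ and $\Pi=1$ on $T$. Also $|\Pi|\le\Gamma$, and its spectrum lies in $[-(q+1)n,(q+1)n]^d$.

For any $\ell$ with spectrum in $J_{(2q+2)n}$, inequality (7) applies to $\ell\Pi$. Hence

$$
|\mathcal L_T(\ell)|=|\mathcal L_T(\ell\Pi)|\le2^{d+1}\Gamma^2\lambda\,N^{d/2}\|\ell\|_{L^1}.
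$$

Lemma 3.4 with $X=\emptyset$ gives $\|\mathbf b_T\|_J^2\le C|T|\sigma^2\log N$. ∎

### 3.5 Super-Resolution

*Proof of Theorem 1.5.* (a) If $\operatorname{dist}(\theta,S)\ge\rho_m\Lambda^{-1/m}$, Lemma 3.2 gives a filter of norm at most $\Lambda$ that cancels the signal. By (2), $Z_\Lambda(\theta)\le\Lambda\lambda$.

(b) Suppose $Z_\Lambda(\theta)\le\Lambda\lambda$, and let $p$ be a minimizer with symbol $P$. Then

$$
\|F_{\theta,p}\mathbf b_S\|_*\le2\Lambda\lambda,\qquad |P(\omega)-1|\le\Lambda dn|\omega-\theta|\le\tfrac12 .
$$

If $\ell$ vanishes on $S\setminus\{\omega\}$, then $\mathcal L_S(\ell P)=P(\omega)\mathcal L_{\{\omega\}}(\ell)$. By (6), Lemma 3.4 applies with $T=\{\omega\}$, $X=S\setminus T$ and $\gamma=2^{d+2}\Lambda\lambda$. It gives $\operatorname{vis}(\{\omega\})^2\le C\Lambda^2\sigma^2\log N$, a contradiction. ∎

### 3.6 Optimality

*Proof of Theorem 1.6.* (a) Consider the event that the method reports a point within $\rho$ of $0$. It has probability at least $1/2$ under $x\mathbf a_0$. It has probability at most $1/4$ under any signal $\mathbf g$ with at most $m$ sources, all farther than $2\rho$ from $0$. The total variation distance between the two Gaussian laws is at most $\|x\mathbf a_0-\mathbf g\|_2/(\sigma\sqrt\pi)$. Therefore

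$$
\|x\mathbf a_0-\mathbf g\|_2\ge\sigma/3, \tag{8}
$$

and the same holds for limits of such signals.

Fix $2\rho<r<\pi$. Let $m$ sources merge at $(r,0,\dots,0)$ along the first axis. Taking finite differences shows that the limits include $xN^{-d/2}e^{irt_1}Y(t_1)$ for every polynomial $Y$ of degree less than $m$.

Choose for $Y$ the Taylor polynomial of $e^{-irt_1}$ at $(N-1)/2$. Its error on the array is at most $(rN/2)^m/m!$. So (8) gives

$$
|x|\Big(\frac{erN}{2m}\Big)^m\ge\frac\sigma3 .
$$

Let $r$ decrease to $2\rho$.

(b) We use the standard second moment argument for sparse detection. Let $N'\ge3N/4$ be the side of $J$, and put $K=(N')^d$. The $K$ frequencies in $(2\pi/N')\mathbb Z^d$ give orthogonal columns on $J$. Their extensions are also orthogonal on a box of side $2N'$ containing the array, with squared norms at most $2^d$. It suffices to bound the total variation distance when the data on this larger box are observed.

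Take $M$ disjoint blocks of $\lfloor K/M\rfloor$ frequencies. Choose one source independently and uniformly from each block. Give each source the amplitude $x>0$ defined by $2^{d+1}x^2=\frac14\sigma^2\log K$. Under pure noise, the likelihood ratio of this mixture has second moment at most

$$
\Big(1+\frac{K^{1/4}}{\lfloor K/M\rfloor}\Big)^M=1+o(1).
$$

The total variation distance from pure noise is thus below $1/4$ for large $N$. So the method returns $\emptyset$ with probability at least $1/2$ on some signal in the mixture. For that signal,

$$
\operatorname{vis}(S)^2=Mx^2(N'/N)^d\ge cM\sigma^2\log N .\qquad∎
$$

### 3.7 Discussion

For uniform arrays, the three guarantees of [LN21] survive without incoherence, once they are stated for neighborhoods of groups of sources. The proofs use shift invariance. They do not cover general matrices or randomly thinned arrays, and obtaining the same guarantees from about $M\log N$ random sensors is a natural next question.

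Visibility is measured on the inner array. A cluster can concentrate nearly all its energy at the border, and Theorem 1.3 does not promise to find it. In the model of [CP19], which measures energy on the whole aperture, a radius of order $M^2/N$ is necessary up to logarithms.

The constants have not been optimized, and $\Gamma$ grows quickly with $d$. The sharp constant in the radius and the best dependence on the dimension remain open here.

## References

[ADG15] J.-M. Azaïs, Y. De Castro, F. Gamboa. Spike detection from inaccurate samplings. *Appl. Comput. Harmon. Anal.*, 2015.

[BDS17] C. Boyer, Y. De Castro, J. Salmon. Adapting to unknown noise level in sparse deconvolution. *Inf. Inference*, 2017.

[BGY21] D. Batenkov, G. Goldman, Y. Yomdin. Super-resolution of near-colliding point sources. *Inf. Inference*, 2021.

[Cap69] J. Capon. High-resolution frequency-wavenumber spectrum analysis. *Proc. IEEE*, 1969.

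[CCSW26] D. Cai, X. Chen, X. Shao, Y. Wang. Improved algorithms for learning Fourier-sparse signals. arXiv:2608.06385.

[CF14] E. Candès, C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 2014.

[CKPS16] X. Chen, D. Kane, E. Price, Z. Song. Fourier-sparse interpolation without a frequency gap. *FOCS*, 2016.

[CP19] X. Chen, E. Price. Estimating the frequency of a clustered signal. *ICALP*, 2019.

[Don92] D. Donoho. Superresolution via sparsity constraints. *SIAM J. Math. Anal.*, 1992.

[FL12] A. Fannjiang, W. Liao. Coherence pattern-guided compressive sensing with unresolved grids. *SIAM J. Imaging Sci.*, 2012.

[Hör67] L. Hörmander. Generators for some rings of analytic functions. *Bull. Amer. Math. Soc.*, 1967.

[JN09] A. Juditsky, A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Appl. Comput. Harmon. Anal.*, 2009.

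[JN15] A. Juditsky, A. Nemirovski. On detecting harmonic oscillations. *Bernoulli*, 2015.

[KO02] G. Kozma, F. Oravecz. On the gaps between zeros of trigonometric polynomials. *Real Anal. Exchange*, 2002/03.

[LL21] W. Li, W. Liao. Stable super-resolution limit and smallest singular value of restricted Fourier matrices. *Appl. Comput. Harmon. Anal.*, 2021.

[LN21] H. Le, A. Novikov. Thresholding Greedy Pursuit for sparse recovery problems. arXiv:2103.11893.

[LT20] Q. Li, G. Tang. Approximate support recovery of atomic line spectral estimation: A tale of resolution and precision. *Appl. Comput. Harmon. Anal.*, 2020.

[MC16] V. Morgenshtern, E. Candès. Super-resolution of positive sources: The discrete setup. *SIAM J. Imaging Sci.*, 2016.

[MNPT20] M. Moscoso, A. Novikov, G. Papanicolaou, C. Tsogka. Imaging with highly incomplete and corrupted data. *Inverse Problems*, 2020.

[Moi15] A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. *STOC*, 2015.

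[Ost24] D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv preprint, 2024.
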